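# WHICH TIME-VARYING WEIGHTS GUARANTEE SOCIAL LEARNING? AN EXACT ANSWER UNDER UNIFORM MIXING AND UNDECIDABILITY IN GENERAL

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the learning rule in which each agent averages her Bayesian posterior with her neighbors' beliefs. States and signals are finite, likelihoods are positive, and the weights are deterministic and time-varying. If the weights mix uniformly, then for arbitrary self-reliances all beliefs converge almost surely to a common limit, and an explicit polytope determines exactly which states survive. Such weights guarantee learning in every identifiable environment if and only if the squared self-reliances of every agent have infinite sum. Without uniform mixing, the same question is undecidable, even within an explicit family of weight sequences that produce consensus under pure averaging and satisfy the square-sum condition. Moreover, no computable function of the number of agents bounds the number of states needed to expose a failure of learning.

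**Keywords** Consensus, self-reliance, social learning, time-varying weights, undecidability.

## 1 Introduction

People divide their attention between their own evidence and the opinions of others, and this division changes with experience. Some come to trust themselves more, while others increasingly follow their peers. A theory of social learning should say which of these changes still allow a society to find the truth.

Bayesian models[1, 2] require agents to reason about the origin of everything they hear. The averaging model of DeGroot[3] is much simpler, but it admits no new evidence. Jadbabaie, et al.[4] joined the two by letting each agent average her own posterior with her neighbors' beliefs. They proved that a fixed, strongly connected network with positive self-reliances learns any true state that its members can jointly identify.

Liu, et al.[5] extended this result to the weights $(1-\eta(t))\mathrm{Id}+\eta(t)A$ with $\eta(t)$ bounded below. They asked how $\eta(t)$ may be chosen, and what happens in general time-varying networks. The closest later work is that of Parasnis, et al.[6], who give sufficient conditions for random networks. They require every agent's influence to be bounded below, together with recurring periods of good connectivity and substantial self-reliance. Growing self-confidence is treated for related rules in [7–9]. The opposite trend, growing dependence on others, is also among the motivations of [5]. For a single learner, putting a small weight on the posterior is known as under-reaction[10, 11] or predictive recursion[12]. With suitable square-summable weights it is known to fit a mixture of states, which need not be a single state[11, 12].

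In this paper, we ask exactly which weight sequences guarantee learning. We first suppose that the network mixes uniformly, and assume nothing further about the self-reliances $a_{ii}(t)$. Two series then decide the outcome. If $\sum_t a_{ii}(t)=\infty$, the limiting belief forecasts the signals of agent $i$ correctly. If $\sum_t a_{ii}(t)^2=\infty$, it also excludes every state that she can distinguish from the truth. Every state compatible with these constraints survives. The main difficulty is that different agents may act at different times and on different scales, so the drift of the beliefs is not known to be summable. We overcome it with an entropy argument and an induction on the set of active agents. The induction is modeled on the treatment of products of projections by Amemiya and Ando[13].

We then show that no effective criterion exists for general weights. By mixing slowly, a network can test whether one agent's likelihood functions are linear combinations of those of other agents. It can also test whether two agents' likelihood functions are orthogonal. Learning then fails in some environment precisely when a prescribed configuration of subspaces exists, and that question is undecidable by a theorem of Slofstra[14].

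Section 2 fixes the notation. Section 3 states and proves the main results. Section 4 gives examples and returns to the choice of $\eta(t)$, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Social Networks

The set of agents is $V=\{1,\dots,n\}$. A *weight sequence* is a deterministic sequence of row-stochastic matrices $A(t)=[a_{ij}(t)]$, $t\ge0$. Write $\Phi(t,s)=A(t-1)\cdots A(s)$. The sequence is *ergodic* if, for every $s$, the matrix $\Phi(t,s)$ converges as $t\to\infty$ to a matrix with identical rows.

### 2.2 States, Signals and Beliefs

An *environment* consists of a finite state set $\Theta$, a true state $\theta^*$, finite signal sets $S_i$, and a strictly positive likelihood $\ell(\cdot|\theta)$ on $S_1\times\cdots\times S_n$ with marginals $\ell_i(\cdot|\theta)$. The signal vectors $s_t=(s_t^1,\dots,s_t^n)$ are independent over time with law $\ell(\cdot|\theta^*)$. We write $E_t$ for expectation given the signals up to time $t$. Put
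$$\ell_i^*=\ell_i(\cdot|\theta^*),\qquad \overline\Theta_i=\{\theta:\ell_i(\cdot|\theta)=\ell_i^*\}.$$
The environment is *identifiable* if $\bigcap_i\overline\Theta_i=\{\theta^*\}$.

A belief is a probability vector $\rho$ on $\Theta$, and $\rho[f]=\sum_\theta\rho(\theta)f(\theta)$. Products and quotients of functions on $\Theta$ are pointwise. The Euclidean norm is $\|\cdot\|$, and $D(\cdot\|\cdot)$ is relative entropy. The forecast of agent $i$'s signal under $\rho$, and its error, are
$$m_i^\rho(\sigma)=\rho[\ell_i(\sigma|\cdot)],\qquad \chi_i(\rho)=\sum_\sigma\frac{\ell_i^*(\sigma)^2}{m_i^\rho(\sigma)}-1 .$$
The function $\chi_i$ is convex, Lipschitz, and comparable to $\|m_i^\rho-\ell_i^*\|^2$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on time or on the history.

### 2.3 Definitions of Social Learning

Agent $i$ holds the belief $\mu_{i,t}$ at time $t$, and the priors $\mu_{i,0}$ are deterministic. Write $m_{i,t}=m_i^{\mu_{i,t}}$.

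**Definition 2.1** (see [4]) Agent $i$ *learns* on a path of signals if $\mu_{i,t}(\theta^*)\to1$ along it.

**Definition 2.2** A weight sequence *guarantees learning* if, in every identifiable environment and for all strictly positive priors, all agents learn almost surely.

## 3 Social Learning with General Time-Varying Weights

### 3.1 Belief Updating Rule

The rule of [4, 5] is
$$\mu_{i,t+1}(\theta)=a_{ii}(t)\,\mu_{i,t}(\theta)\frac{\ell_i(s_{t+1}^i|\theta)}{m_{i,t}(s_{t+1}^i)}+\sum_{j\ne i}a_{ij}(t)\mu_{j,t}(\theta).\tag{1}$$
Equivalently,
$$\mu_{i,t+1}=\sum_ja_{ij}(t)\mu_{j,t}+a_{ii}(t)\mu_{i,t}R_{i,t},\qquad R_{i,t}(\theta)=\frac{\ell_i(s_{t+1}^i|\theta)}{m_{i,t}(s_{t+1}^i)}-1.\tag{2}$$
Direct calculation gives
$$|E_tR_{i,t}(\theta)|\le C\sqrt{\chi_i(\mu_{i,t})},\qquad E_tR_{i,t}(\theta^*)=\chi_i(\mu_{i,t}),\qquad R_{i,t}(\theta^*)^2\le C\chi_i(\mu_{i,t}).\tag{3}$$

### 3.2 Assumptions and Main Results

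**Assumption 3.1** (uniform mixing) There are $L\ge1$ and $\alpha>0$ such that, for all $t$, every entry of $\Phi(t+L,t)$ is at least $\alpha$.

This assumption allows self-reliances that vanish, oscillate, or differ in order of magnitude between agents. Define
$$I_1=\Big\{i:\sum_ta_{ii}(t)=\infty\Big\},\qquad I_2=\Big\{i:\sum_ta_{ii}(t)^2=\infty\Big\},$$
and let $\mathcal M$ be the polytope of beliefs
$$\mathcal M=\{\rho:\ m_i^\rho=\ell_i^*\ \text{ for } i\in I_1,\quad \rho(\overline\Theta_i)=1\ \text{ for } i\in I_2\}.$$

**Theorem 3.2** *Suppose that Assumption 3.1 holds and that every state has positive prior probability for some agent. Then, almost surely, all beliefs converge to a common limit $\mu_\infty\in\mathcal M$, and*
$$\operatorname{supp}\mu_\infty=\bigcup_{\rho\in\mathcal M}\operatorname{supp}\rho .$$
*Thus learning has probability one if $\mathcal M$ contains only the point mass at $\theta^*$, and probability zero otherwise. A uniformly mixing sequence guarantees learning if and only if $I_2=V$. If it does not, it fails in an identifiable environment with three states.*

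For the second result, a *subspace system* $\mathcal S$ on $V$ consists of a set $\mathcal O$ of pairs $(i,j)$ of distinct agents and a nonempty set $\mathcal T$ of pairs $(i,K)$ with $\emptyset\ne K\subset V$. A *solution of dimension $p$* is a family of subspaces $U_1,\dots,U_n$ of a $p$-dimensional Euclidean space, not all zero, such that
$$U_i\perp U_j\quad\text{for }(i,j)\in\mathcal O,\qquad U_i\subset\sum_{j\in K}U_j\quad\text{for }(i,K)\in\mathcal T.$$

**Theorem 3.3** *To every subspace system $\mathcal S$ on $n\ge14$ agents there corresponds a rational weight sequence $A_{\mathcal S}(t)$, computable from $\mathcal S$ and $t$, with the following properties.*

(a) *It is ergodic, and $I_2=V$.*

(b) *If $\mathcal S$ has no solution of dimension at most $q$, then all agents learn almost surely in every identifiable environment with at most $q$ states, from all strictly positive priors.*

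(c) *If $\mathcal S$ has a solution of dimension $p$, then there is an identifiable environment with at most $2p+1$ states and independent signals in which, from uniform priors, with positive probability no agent learns.*

**Theorem 3.4** *No algorithm decides, given $\mathcal S$, whether $A_{\mathcal S}$ guarantees learning. Furthermore, there is no computable function $f$ such that every weight sequence on $n$ agents that does not guarantee learning fails in an identifiable environment with at most $f(n)$ states.*

### 3.3 Uniformly Mixing Networks

Throughout this subsection the hypotheses of Theorem 3.2 hold. The coefficient of ergodicity[15] shows that $\Phi(t,s)$ contracts the range of a vector by a factor $C\beta^{t-s}$, for some $\beta\in(0,1)$. Hence the rows of $\Phi(t,s)$ converge to a vector $\pi(s)^{\mathrm T}$, with $\pi(t+1)^{\mathrm T}A(t)=\pi(t)^{\mathrm T}$ and $\pi_i(t)\ge\alpha$. Put
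$$\bar\mu_t=\sum_i\pi_i(t)\mu_{i,t},\qquad w_{i,t}=\pi_i(t+1)a_{ii}(t),$$
so that $\bar\mu_{t+1}=\bar\mu_t+\sum_iw_{i,t}\mu_{i,t}R_{i,t}$.

A Bayesian update multiplies each coordinate by a factor in $[c,C]$. Therefore $\mu_{i,t}(\theta)$ is comparable to $\max_j\mu_{j,t-L}(\theta)$, and
$$0<c\,\bar\mu_t(\theta)\le\mu_{i,t}(\theta)\le C\bar\mu_t(\theta)\qquad(t\ge L).\tag{4}$$

Let $g_t=\sum_ia_{ii}(t)\chi_i(\mu_{i,t})$ and $G_{s,t}=\sum_{s\le u<t}g_u$. By concavity of the logarithm, the nonnegative process $-\sum_i\pi_i(t)\log\mu_{i,t}(\theta^*)$ decreases in conditional mean by at least $\sum_iw_{i,t}D(\ell_i^*\|m_{i,t})\ge cg_t$. This is the argument of [4, 6], and it gives
$$E\,G_{L,\infty}<\infty.\tag{5}$$

For $L\le s\le t$, define $Q_{s,t}(\theta)$ by
$$\log\frac{\bar\mu_t}{\bar\mu_s}=\sum_{s\le u<t}\sum_iw_{i,u}R_{i,u}-Q_{s,t}.$$
For $I\subset V$, let $e_I(\rho)=\sum_{i\in I}\|m_i^\rho-\ell_i^*\|$. If $e_I(\rho)=0$, then $\rho[R_{i,u}]=R_{i,u}(\theta^*)$ for $i\in I$. Thus, on every path and for all such $\rho$,
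$$\rho\Big[\log\frac{\bar\mu_t}{\bar\mu_s}\Big]=N^I_{s,t}+\sum_{s\le u<t}\sum_{i\notin I}w_{i,u}\rho[R_{i,u}]-\rho[Q_{s,t}],\tag{6}$$
where $N^I_{s,t}=\sum_{s\le u<t}\sum_{i\in I}w_{i,u}R_{i,u}(\theta^*)$. By (3), each increment of $N^I$ has conditional mean in $[0,g_u]$ and conditional variance at most $Cg_u$.

The remainder $Q$ is governed by
$$b_u(\theta)=\max_ia_{ii}(u)\|\ell_i(\cdot|\theta)-m_{i,u}\|,\qquad H_{s,t}=\sum_{s\le u<t}b_u^2,\qquad \hat b_{s,t}=\max_{s\le u<t}b_u .$$

**Lemma 3.5** *Fix $\theta$, $s\ge L$ and $\lambda,y>0$. Given the history at time $s$, with probability at least $1-e^{-y}$ we have, for all $t>s$,*
$$Q_{s,t}\ge cH_{s,t}-C\big(G_{s,t}+\sqrt{G_{s,t}}\big)-C\lambda\hat b_{s,t}^2(1+H_{s,t})-y/\lambda ,\tag{7}$$
*where $c,C$ do not depend on $\lambda,y$. Almost surely, $Q_{s,t}$ has a finite limit if $H_{s,\infty}<\infty$, and tends to $+\infty$ otherwise.*

*Proof* Let $z_{i,u}=\mu_{i,u}(\theta)/\bar\mu_u(\theta)$ and $x_u=\sum_iw_{i,u}z_{i,u}R_{i,u}(\theta)$. Then $\bar\mu_{u+1}(\theta)/\bar\mu_u(\theta)=1+x_u\in[c,C]$ and $|x_u|\le Cb_u$.

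As a function of agent $i$'s signal, $R_{i,u}(\theta)$ has mean zero under $m_{i,u}$. Its range is therefore comparable to $\|\ell_i(\cdot|\theta)-m_{i,u}\|$. By (4), changing one suitable signal changes $x_u$ by at least $cb_u$. Every signal vector has probability at least $c$, so
$$E_u[x_u-\log(1+x_u)]\ge cE_ux_u^2\ge cb_u^2.$$

Next, $z_{u+1}=A(u)z_u+O(b_u)$ and $\pi(u)^{\mathrm T}z_u=1$. Hence $d_u=\max_i|z_{i,u}-1|$ satisfies
$$d_u\le C\beta^{u-s}+C\sum_{s\le r<u}\beta^{u-r}b_r,\qquad\sum_{s\le u<t}d_u^2\le C(1+H_{s,t}).\tag{8}$$
The increment of $Q$ is
$$q_u=x_u-\log(1+x_u)-\sum_iw_{i,u}(z_{i,u}-1)R_{i,u}(\theta).$$
By (3), the last sum has conditional mean at most $Cd_u\sqrt{g_u}$ in absolute value. The Cauchy–Schwarz inequality gives
$$\sum_{s\le u<t}E_uq_u\ge cH_{s,t}-C\sqrt{G_{s,t}(1+H_{s,t})},$$
which yields the first two terms of (7).

We also have the predictable bound $|q_u|\le k_u:=Cb_u(b_u+d_u)$, with $\sum_{s\le u<t}k_u^2\le C\hat b_{s,t}^2(1+H_{s,t})$. By Hoeffding's lemma,
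$$\exp\Big(-\lambda\sum_{s\le u<t}(q_u-E_uq_u)-\frac{\lambda^2}2\sum_{s\le u<t}k_u^2\Big)$$
is a supermartingale. Its maximal inequality gives (7).

If $H_{s,\infty}<\infty$, then $\sum|q_u|<\infty$ by (8). Otherwise use (5) and (7), with $\lambda$ a small constant and $y$ arbitrarily large. ▮

A *run* consists of a history up to a time $s\ge L$ and a deterministic end time $t\ge s$. It is *$(I,\zeta)$-quiet* if
$$E_sG_{s,t}\le\zeta\qquad\text{and}\qquad\sum_{i\notin I}\sum_{s\le u<t}a_{ii}(u)\le\zeta.$$
The next lemma says that the average belief cannot travel while its forecasts remain correct for all active agents.

**Lemma 3.6** *For every $I\subset V$ and $\varepsilon>0$ there is $\zeta>0$ such that every $(I,\zeta)$-quiet run with $E_s\max_{s\le u\le t}e_I(\bar\mu_u)\le\zeta$ satisfies $E_s\max_{s\le u\le t}\|\bar\mu_u-\bar\mu_s\|\le\varepsilon$.*

*Proof* Take a sequence of such runs with $\zeta\to0$ and $\bar\mu_s\to\nu$. By compactness, it suffices to show that the maximal displacement tends to zero in probability. Write $W=\max_ue_I(\bar\mu_u)$.

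We first show that the steps are small. Let $m=m_{i,u}$, and let $m^\sigma$ be the forecast of agent $i$'s posterior after the signal $\sigma$. Since $m=\sum_{\sigma'}m(\sigma')m^{\sigma'}$,
$$\mu_{i,u}\big[(\ell_i(\sigma|\cdot)-m(\sigma))^2\big]=m(\sigma)\big(m^\sigma(\sigma)-m(\sigma)\big)\le\max_{\sigma'}\|m^\sigma-m^{\sigma'}\|.\tag{9}$$
Changing $s^i_{u+1}$ from $\sigma'$ to $\sigma$ changes $m_i^{\bar\mu_{u+1}}$ by $w_{i,u}(m^\sigma-m^{\sigma'})$. For $i\in I$ this has norm at most $CE_uW$, because every signal vector has probability at least $c$. For $i\notin I$ we have $a_{ii}(u)\le\zeta$. Together with (4), this gives
$$\bar\mu_u(\theta)b_u(\theta)^2\le C(\zeta+E_uW)\qquad(s\le u<t).$$
By Doob's inequality, the maximum over $u$ of the right side tends to zero in probability.

Fix $r>0$ smaller than half the least positive coordinate of $\nu$. Let $T$ be the first time in $[s,t]$ with $\|\bar\mu_T-\bar\mu_s\|\ge r$, and let $T=t$ if there is none. We have three facts.

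- For $\theta\in\operatorname{supp}\nu$, $\hat b_{s,T}(\theta)\to0$ in probability. By (7) with $\lambda$ large, the negative part of $Q_{s,T}(\theta)$ tends to zero in probability.
- For every $\theta$, that negative part is bounded in probability, by (7) with $\lambda$ small.
- Both $N^I_{s,T}$ and $W$ tend to zero in probability.

Suppose that the probability of a displacement of at least $r$ does not tend to zero. Along a subsequence we can then select one path from each run so that these three facts hold as statements about numerical sequences, and $\bar\mu_T\to\rho\ne\nu$. Since $W\to0$, we have $e_I(\rho)=0$.

Apply (6) on $[s,T]$ with this $\rho$. The left side tends to $D(\rho\|\nu)\in(0,\infty]$. The right side is bounded above, so $\operatorname{supp}\rho\subset\operatorname{supp}\nu$. But then the upper limit of the right side is at most zero, a contradiction. ▮

**Lemma 3.7** *For every $I\subset V$ and $\varepsilon>0$ there is $\zeta>0$ such that every $(I,\zeta)$-quiet run satisfies $\|E_s\bar\mu_t-\bar\mu_s\|\le\varepsilon$.*

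*Proof* Let $\Gamma_u=E_uG_{s,t}$. Taking conditional expectations in (2) and using (3), we obtain, for $s\le u\le v\le t$,
$$\|E_u\bar\mu_v-\bar\mu_u\|\le C(v-u)\sqrt{\Gamma_u},\qquad\|E_u\mu_{i,v}-E_u\bar\mu_v\|\le C\beta^{v-u}+C\sqrt{\Gamma_u}.\tag{10}$$

We use induction on $|I|$. For $I=\emptyset$, the displacement is at most $C\zeta$. For $I\ne\emptyset$, fix $\kappa>0$. Let $\zeta_1$ serve for accuracy $\kappa$ and all proper subsets of $I$, and choose an integer $J\ge1$ with $\beta^J\le\kappa$. Consider an $(I,\zeta)$-quiet run with $\zeta\le\zeta_1/2$.

Call agent $i$ *idle* on $[u,v]$ if $\sum_{u+J\le r<v}a_{ii}(r)<\zeta_1/2$. If some $i\in I$ is idle on $[u,v]\subset[s,t]$, then
$$\|E_u\bar\mu_v-\bar\mu_u\|\le\kappa+C_\kappa\sqrt{\Gamma_u}.\tag{11}$$
Indeed, (10) covers the first $J$ periods. The remaining run is $(I\setminus\{i\},\zeta_1)$-quiet unless $\Gamma_{u+J}>\zeta_1$. That event has conditional probability at most $\min(1,\Gamma_u/\zeta_1)\le\sqrt{\Gamma_u/\zeta_1}$.

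If some agent of $I$ is idle on $[s,t]$, then (11) suffices. Otherwise let $t'<t$ be the last time such that no agent of $I$ is idle on $[t',t]$. Take $u\in[s,t']$ and $i\in I$, and let $v^*\le t$ be the first time such that $i$ is not idle on $[u,v^*]$. For some $v\in[u+J,v^*)$ we must have $E_u\chi_i(\mu_{i,v})\le2\Gamma_u/\zeta_1$, and $i$ is idle on $[u,v]$. Forecasts are linear in beliefs, so (10) and (11) give
$$e_I(\bar\mu_u)\le C\kappa+C_\kappa\sqrt{\Gamma_u}\qquad(s\le u\le t').$$

Doob's inequality yields $E_s\max_u\sqrt{\Gamma_u}\le2\sqrt\zeta$. Choose first $\kappa$ and then $\zeta$ small. Lemma 3.6 then bounds the mean displacement on $[s,t']$ by $\varepsilon/2$. The step from $t'$ to $t'+1$ is covered by (10), and $[t'+1,t]$ is covered by (11). These contribute at most $\kappa+C_\kappa\sqrt\zeta\le\varepsilon/2$. ▮

*Proof of Theorem 3.2* By (5), the nonnegative supermartingale $E_sG_{s,\infty}$ tends to zero almost surely. Lemma 3.7 with $I=V$ gives $\sup_{t\ge s}\|E_s\bar\mu_t-\bar\mu_s\|\to0$. For $i\in I_1$, (5) also gives $\liminf_tE_s\chi_i(\mu_{i,t})=0$. With the second bound in (10), it follows that $e_{I_1}(\bar\mu_s)\to0$ almost surely.

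Consequently the supermartingale $E_s\sup_{u\ge s}e_{I_1}(\bar\mu_u)$ tends to zero. Lemma 3.6 with $I=I_1$ gives $E_s\sup_{u\ge s}\|\bar\mu_u-\bar\mu_s\|\to0$. Hence $\bar\mu_t$ converges almost surely to a limit $\mu_\infty$ with $e_{I_1}(\mu_\infty)=0$.

Let $\Theta_2=\bigcap_{i\in I_2}\overline\Theta_i$, which is $\Theta$ if $I_2$ is empty. By (5), $\sum_ua_{ii}(u)^2\|m_{i,u}-\ell_i^*\|^2<\infty$. Thus $H_{L,\infty}(\theta)<\infty$ exactly when $\theta\in\Theta_2$. By Lemma 3.5, $Q_{L,t}$ has a finite limit on $\Theta_2$ and tends to $+\infty$ elsewhere.

The series $N^{I_1}_{L,t}$ converges almost surely by (5). Therefore, on a single event of probability one, (6) shows that
$$\rho[\log\bar\mu_t]+\rho[Q_{L,t}]$$
has a finite limit for every $\rho$ with $e_{I_1}(\rho)=0$. For $\rho=\mu_\infty$ the first term has a finite limit, so $\mu_\infty$ is supported in $\Theta_2$ and belongs to $\mathcal M$. For any $\rho\in\mathcal M$ the second term has a finite limit, so $\operatorname{supp}\rho\subset\operatorname{supp}\mu_\infty$. Each $\mu_{i,t}$ converges to $\mu_\infty$, by (8) on $\Theta_2$ and by (4) elsewhere.

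If $I_2=V$, identifiability reduces $\mathcal M$ to the point mass at $\theta^*$. If $i\notin I_2$, let agent $i$ observe a coin whose bias is $1/4$, $1/2$ or $3/4$, the true value being $1/2$. Let all other signals be uninformative. This environment is identifiable, but $\mathcal M$ contains the uniform belief. ▮

### 3.4 General Networks

We first explain how the rule (1) can execute a fixed list of operations on beliefs. Store seven beliefs, called *registers*, at seven distinct agents. Two operations are available.

- *Averaging.* In one period, choose seven new holders outside the present ones. Each takes a prescribed convex combination of the present registers.
- *Updating.* With at most two averaging periods, move a chosen register to agent $i$. Then set $a_{ii}=1$ for one period, while the other six registers move to new holders. The chosen register is replaced by its posterior given a fresh signal of agent $i$.

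In each period, every agent who receives no register copies a present holder other than herself. No other signals enter the beliefs.

A *word* $\omega$ is a single agent or a pair in $\mathcal O$, and $\mathcal W$ is the set of all words. Let $\mathrm{BU}_\omega(\mu)$ be the posterior after one fresh signal of each agent in $\omega$. These signals belong to different periods, so their likelihood $\ell_\omega$ is the product of the individual likelihoods. Define $m_\omega^\mu$ and $\chi_\omega$ from $\ell_\omega$ as in Section 2.2. For $K\subset\mathcal W$, let $\chi_K$ be the average of $\chi_\omega$ over $K$.

Time is divided into rounds $k=1,2,\dots$. Round $k$ uses the parameters
$$\delta=2^{-k},\qquad h=\delta^3,\qquad N=\delta^{-5}.$$
For $\kappa\in\{0,\delta\}$, the *block* $\mathsf B_{K,\kappa}$ takes an input $Z$, sets $Y_0=Z$, and computes
$$Y_{r+1}=(1-h)Y_r+h\Big(\frac{1-\kappa}{|K|}\sum_{\omega\in K}\mathrm{BU}_\omega(Y_r)+\kappa Z\Big).\tag{12}$$
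Its output is $N^{-1}\sum_{r<N}Y_r$.

Let $X_1$ be the prior of agent 1. Round $k$ computes
$$X_{k+1}=\frac1{|\mathcal T|}\sum_{(i,K)\in\mathcal T}\mathsf B_{\mathcal W,0}\Big(\mathsf B_{K,\delta}\big(\mathrm{BU}_i(X_k)\big)\Big),\tag{13}$$
and then uses two averaging periods to give $X_{k+1}$ to every agent. Seven registers suffice: $X_k$, $Z$, $Y_r$, a copy to be updated, and the running averages over $\omega$, over $r$ and over $\mathcal T$. Resolving all choices of holders lexicographically defines $A_{\mathcal S}$.

The idea of (13) is as follows. The inner block lets the agents in $K$ slowly undo the effect of agent $i$'s signal, which they can do only if the required inclusion holds. The outer block turns any remaining forecast error into additional belief in $\theta^*$. The following estimate uses a regret argument of the kind found in [16].

**Lemma 3.8** *Let $Z$ be a strictly positive belief, let $Y=\mathsf B_{K,\kappa}(Z)$, and suppose that $\chi_K(\rho)=0$. Then*
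$$E\big[(1-\kappa)\chi_K(Y)+\kappa(\rho[Z/Y]-1)\big]\le\delta^2\big(D(\rho\|Z)+C\big).\tag{14}$$
*Moreover, $EY(\theta^*)\ge Z(\theta^*)$ and $E[1/Y(\theta^*)]\le1/Z(\theta^*)$.*

*Proof* By induction, $Y_r\ge\kappa Z$. Let $F_r$ be the average over $\omega\in K$ of the ratios $\ell_\omega/m_\omega^{Y_r}$ at the observed signals. Then
$$Y_{r+1}/Y_r=1+h\big((1-\kappa)F_r+\kappa Z/Y_r-1\big),$$
and the bracket lies in $[-1,C]$. Since $m_\omega^\rho=\ell_\omega^*$ for $\omega\in K$, the conditional mean of $\rho[F_r]$ is $1+\chi_K(Y_r)$.

Use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, sum over $r$, and note that $\rho[\log(Y_N/Z)]\le D(\rho\|Z)$. This gives
$$h\sum_{r<N}E\big[(1-\kappa)\chi_K(Y_r)+\kappa(\rho[Z/Y_r]-1)\big]\le D(\rho\|Z)+Ch^2N.$$
Dividing by $hN=\delta^{-2}$ and using convexity proves (14).

A Bayesian update does not decrease the mean of $\mu(\theta^*)$, and it preserves the mean of the convex function $1/\mu(\theta^*)$. The last two claims follow by induction on $r$. ▮

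*Proof of Theorem 3.3* **(a)** The product of the matrices of one round has identical rows. Every agent is a word, so $a_{ii}(t)=1$ infinitely often.

**(b)** By Lemma 3.8, $X_k(\theta^*)$ is a bounded submartingale and $1/X_k(\theta^*)$ is a supermartingale. Hence $X_k(\theta^*)$ has a positive limit almost surely. The mean gain
$$\Lambda_k(x)=E[X_{k+1}(\theta^*)\mid X_k=x]-x(\theta^*)$$
satisfies $\Lambda_k(X_k)\to0$ almost surely. Apply (14) to the outer blocks, with $\rho$ the point mass at $\theta^*$. This gives $E\chi_{\mathcal W}(X_{k+1})\le C4^{-k}$, so $\chi_{\mathcal W}(X_k)\to0$ almost surely.

Fix a path with these properties, and a subsequence $x_k$ of its values converging to some $\nu$. Put
$$\xi_{i,\sigma}=\ell_i(\sigma|\cdot)/\ell_i^*(\sigma)-1,\qquad U_i=\operatorname{span}\{\xi_{i,\sigma}:\sigma\in S_i\}\subset L^2(\nu).$$
The equality $\chi_{\mathcal W}(\nu)=0$ says that each $U_i$ is orthogonal to the constants, and that $U_i\perp U_j$ for $(i,j)\in\mathcal O$. We show that the inclusions hold too.

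In every block, (3) gives the conditional drift
$$E[Y_{r+1}(\theta^*)-Y_r(\theta^*)\mid\text{past}]=h(1-\kappa)Y_r(\theta^*)\chi_K(Y_r)+h\kappa\big(Z(\theta^*)-Y_r(\theta^*)\big).\tag{15}$$
Fix $(i,K)\in\mathcal T$ and run round $k$ from the deterministic input $x_k$. Let $Y$ be the output of the inner block, and let $Y'_r$ be the iterates of the outer block. The function $\psi(\mu)=\mu(\theta^*)\chi_{\mathcal W}(\mu)$ is bounded and Lipschitz, so $\psi(Y_r')\ge\psi(Y)-Chr$. No update or block decreases the mean belief in $\theta^*$, so (15) yields
$$|\mathcal T|\,\Lambda_k(x_k)\ge\frac h2\sum_{r<N/2}E\psi(Y_r')\ge c\,E[\psi(Y)^2].$$
Since $E[1/Y(\theta^*)]$ is bounded, we conclude that $E\chi_{\mathcal W}(Y)\to0$.

Now condition on agent $i$'s initial signal being $\sigma$, and write $\xi=\xi_{i,\sigma}$. Then $E\,Y[1+\xi]\to1$, and the input $Z_k$ of the inner block tends to $\nu(1+\xi)$.

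Let $f\in L^2(\nu)$ be orthogonal to the constants and to all $U_j$ with $j\in K$. For small $|\tau|$, the belief $\rho=\nu(1+\tau f)$ satisfies $\chi_K(\rho)=0$, and $D(\rho\|Z_k)$ is bounded. By (14), $E\rho[Z_k/Y]\le1+o(1)$. The arithmetic–geometric mean inequality gives
$$2\sum_\theta\sqrt{\rho Z_k(1+\xi)}\le\rho[Z_k/Y]+Y[1+\xi].$$
Taking expectations and limits, we get $\nu[(1+\xi)\sqrt{1+\tau f}]\le1$, with equality at $\tau=0$. Differentiation at $\tau=0$ gives $\nu[\xi f]=0$. Since also $\nu[\xi]=0$, we obtain $\xi\in\sum_{j\in K}U_j$.

All relations of $\mathcal S$ therefore hold in $L^2(\nu)$, whose dimension is at most $q$. By hypothesis, all $U_i$ are zero. Identifiability gives $\nu(\theta^*)=1$, so $X_k(\theta^*)\to1$ almost surely.

It remains to treat the times inside a round. In each block, the martingale part $M_r$ of $Y_r(\theta^*)$ has variance at most $h^2N=2^{-k}$. The number of blocks per round is fixed. By Doob's inequality and the Borel–Cantelli lemma, the maximum of $|M_r|$ over round $k$ tends to zero almost surely. The drift (15) is nonnegative while $Y_r(\theta^*)\le Z(\theta^*)$, so
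$$Y_r(\theta^*)\ge Z(\theta^*)-h-2\max_{r'}|M_{r'}|.$$
A Bayesian update multiplies the total false belief by at most $C$, and all remaining operations are averages. Hence all beliefs held during round $k$ tend uniformly to the point mass at $\theta^*$.

**(c)** We may assume that the $U_i$ span $\mathbb R^p$. Let $P_i$ be the orthogonal projection onto $U_i$. Let each $S_i$ consist of the $2p$ signed coordinate vectors, and take $\Theta=S_i\cup\{0\}$ with $\theta^*=0$. For $\gamma\in(0,1/2]$, use independent signals with
$$\ell_i(\sigma|\theta)=\frac{1+\gamma f_{i,\sigma}(\theta)}{2p},\qquad f_{i,\sigma}(\theta)=\langle P_i\sigma,\theta\rangle.$$
This environment is identifiable. From now on, constants do not depend on $\gamma$.

Let $\mathcal A$ be the affine space of vectors $\rho\in\mathbb R^\Theta$ of total mass one such that $\rho[f_{i,\sigma}]=0$ for all $i,\sigma$, and $\rho[f_{i,\sigma}f_{j,\sigma'}]=0$ for all $(i,j)\in\mathcal O$ and all $\sigma,\sigma'$. The uniform prior $\nu$ belongs to $\mathcal A$, because $\nu[f_{i,\sigma}f_{j,\sigma'}]$ is proportional to $\langle P_i\sigma,P_j\sigma'\rangle$. Beliefs in $\mathcal A$ have $\chi_{\mathcal W}=0$. For every belief $\mu$,
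$$\Delta(\mu):=\operatorname{dist}(\mu,\mathcal A)\le C\gamma^{-2}\sqrt{\chi_{\mathcal W}(\mu)}.\tag{16}$$

We first obtain a global bound. Rewrite (12) as
$$Y_{r+1}=(1-h\kappa)Y_r\big(1+h'(F_r-1)\big)+h\kappa Z,\qquad h'=\frac{h(1-\kappa)}{1-h\kappa}\le h.$$
Here $|F_r-1|\le C\gamma$, and $\rho[F_r]$ has conditional mean at least one for every belief $\rho\in\mathcal A$. By convexity,
$$ED(\rho\|Y_{r+1})\le(1-h\kappa)ED(\rho\|Y_r)+h\kappa D(\rho\|Z)+C\gamma^2h^2 .$$
It follows that
$$ED\big(\rho\,\|\,\mathsf B_{K,\kappa}(Z)\big)\le D(\rho\|Z)+C\gamma^2\delta.\tag{17}$$
The initial update in (13) increases $D(\nu\|\cdot)$ by at most $C\gamma$. Together with (17), this gives the first bound below. Applying (14) to the outer blocks with $\rho=\nu$, and then (16), gives the second:
$$ED(\nu\|X_k)\le C\gamma k,\qquad E\Delta(X_k)\le C\gamma^{-2}k2^{-k}.\tag{18}$$

Next we obtain a local bound. Let $O$ be the closed ball about $\nu$ of radius $r_0=1/(4|\Theta|)$. Condition on $X_k\in O$. Let $\rho$ be its nearest point in $\mathcal A$, and write $\Delta=\Delta(X_k)$. All coordinates of $\rho$ and $X_k$ are at least $1/(2|\Theta|)$.

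Fix $(i,K)\in\mathcal T$ and agent $i$'s initial signal $\sigma$, and put $\xi=\gamma f_{i,\sigma}$. The input $Z$ of the inner block satisfies $\rho(1+\xi)\le(1+C\Delta)Z$ and $D(\rho\|Z)\le C$. For its output $Y$, (14) gives
$$E\rho[Z/Y]\le1+C\delta-\frac{E\chi_K(Y)}{2\delta}.$$
The inclusion $U_i\subset\sum_{j\in K}U_j$ implies
$$|Y[\xi]|\le C\sqrt{\chi_K(Y)}\le\frac{\chi_K(Y)}{2\delta}+C\delta.$$
Since $\rho[\xi]=0$, these estimates give
$$E\sum_\theta(1+\xi)\frac{(\rho-Y)^2}{Y}=E\Big[\sum_\theta\frac{(1+\xi)\rho^2}{Y}-1+Y[\xi]\Big]\le C(\Delta+\delta).$$
Hence $ED(\rho\|Y)\le C(\Delta+\delta)$. By (17) and convexity, the same bound holds with $X_{k+1}$ in place of $Y$. Pinsker's inequality and (18) now give the unconditional estimate
$$E\big[\mathbf 1_{\{X_k\in O\}}\|X_{k+1}-X_k\|\big]\le C\gamma^{-1}k2^{-k/2}.$$

Take $k_0=\lceil\gamma^{-1/2}\rceil$. By this estimate and (18), the expectation of
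$$\|X_{k_0}-\nu\|+\sum_{k\ge k_0}\mathbf 1_{\{X_k\in O\}}\|X_{k+1}-X_k\|$$
tends to zero as $\gamma\to0$. For small $\gamma$, this quantity is less than $r_0$ with positive probability. On that event, induction gives $X_k\in O$ for all $k\ge k_0$. Every agent holds $X_{k+1}$ at the end of round $k$, so no agent learns. ▮

For Theorem 3.4 we need one published result.

**Lemma 3.9** (see [14, Corollary 1.4 and Theorem 3.2] and [17]) *No algorithm decides the following question. Given a finite system of equations $\sum_{j\in J_r}x_j=b_r$ over $\mathbb Z_2$, are there Hermitian matrices $M_j$ of some common positive size such that $M_j^2=\mathrm{Id}$, the matrices in each equation commute, and $\prod_{j\in J_r}M_j=(-1)^{b_r}\mathrm{Id}$ for every $r$?*

*Proof of Theorem 3.4* We use the standard translation of such equations into subspaces; compare [18]. We may assume that every $J_r$ is nonempty. Take one agent $(r,a)$ for each equation $r$ and each assignment $a$ of its variables that satisfies it. Require two subspaces to be orthogonal when their assignments disagree on a shared variable. Also require
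$$U_{(r,a)}\subset\sum_{a'}U_{(r',a')}\qquad\text{for all } r,a,r'.$$
If there are fewer than 14 agents, add agents $j$ with the sole relation $U_j\subset U_1$.

Given matrices as in Lemma 3.9, the joint eigenspaces for each equation, viewed as real spaces, solve this subspace system.

Conversely, take a solution of the subspace system. The nonzero space $U=\bigoplus_aU_{(r,a)}$ does not depend on $r$. For $j\in J_r$, let $M_j$ act on $U_{(r,a)}$ as $(-1)^{a_j}$. The $+1$ eigenspace obtained from one equation is orthogonal to the $-1$ eigenspace obtained from any other, so $M_j$ does not depend on $r$. These operators on $U$ have the required properties.

By Theorem 3.3, $A_{\mathcal S}$ guarantees learning exactly when $\mathcal S$ has no solution. This proves the first assertion.

Suppose that a computable $f$ as in the second assertion exists. By parts (c) and (b) of Theorem 3.3, every solvable system would have a solution of dimension at most $f(n)$. Solvability in a given dimension is a first-order statement about real numbers, and so is decidable by Tarski's theorem. This contradicts Lemma 3.9. ▮

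**Remark 3.10** Undecidability would be trivial for weights generated by arbitrary programs, since a program can switch off communication when some machine halts. Here every round has the same form (13), and only $\delta=2^{-k}$ changes. The second assertion of Theorem 3.4 does not depend on how weights are described at all. It contrasts with Theorem 3.2, where three states always suffice.

## 4 Examples

### 4.1 A Network That Fails Only with Diverse Information

Arrange nine binary variables in a square. Require each row to have even sum, the first two columns to have even sum, and the last column to have odd sum. This Mermin–Peres system[19] has no scalar solution, but it has a solution in real symmetric $4\times4$ matrices. The construction above turns it into a weight sequence on 24 agents that fails in an identifiable environment with nine states.

The same sequence learns, from strictly positive priors, in every identifiable environment in which all agents with informative signals share one signal structure. Indeed, in the proof of Theorem 3.3(b), each $U_i$ is then either zero or one common space. If that space were nonzero, replacing it by a line would give a scalar solution. Thus success with identical signal structures does not imply success with diverse ones.

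### 4.2 The Choice of $\eta(t)$

We return to the weights of [5]:
$$A(t)=(1-\eta(t))\mathrm{Id}+\eta(t)A,\qquad\eta(t)\in(0,1].\tag{19}$$

**Corollary 4.1** *Let $n\ge2$ and let $A$ be primitive. Suppose that $0$ and $1$ are not both limit points of $\eta(t)$, as is the case for monotone $\eta$. If all diagonal entries of $A$ are positive, then (19) guarantees learning if and only if $\sum_t\eta(t)=\infty$. Otherwise it guarantees learning if and only if*
$$\sum_t\eta(t)(1-\eta(t))^2=\infty.$$

*Proof* Suppose first that $\eta(t)\ge\eta_0>0$ for all $t$. Then $\Phi(t+L,t)\ge\eta_0^LA^L$, and Theorem 3.2 gives both claims.

In the remaining case $\limsup\eta(t)<1$, and both conditions reduce to $\sum_t\eta(t)=\infty$. If this sum is finite, an agent with uninformative signals does not learn, because $\mu_{i,t+1}\ge(1-\eta(t))\mu_{i,t}$.

Suppose that the sum is infinite, and let $v$ be the stationary distribution of $A$. The proof of (5) applies with $\pi(t)=v$. Eventually $a_{ii}(t)\ge c$, so $\sum_tE\chi_i(\mu_{i,t})<\infty$. Changing agent $i$'s signal changes $m_{i,t+1}$ by $a_{ii}(t)(m^\sigma-m^{\sigma'})$. For $\theta\notin\overline\Theta_i$ and large $t$, (9) therefore gives
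$$\mu_{i,t}(\theta)^2\le C\big(\chi_i(\mu_{i,t})+E_t\chi_i(\mu_{i,t+1})\big).$$
For $\theta\in\overline\Theta_i$ we have $R_{i,t}(\theta)=R_{i,t}(\theta^*)$. In both cases, (3) shows that the mean of the last term in (2) is absolutely summable.

The matrix $\Phi(t,s)$ is the mean of a random power of $A$. The exponent is a sum of independent Bernoulli variables with parameters $\eta(u)$, and it tends to infinity. The weights are thus ergodic, so the numbers $E\mu_{i,t}(\theta)$ have a common limit. For a false state this limit is zero, since some agent distinguishes that state. The bounded submartingale $\sum_iv_i\mu_{i,t}(\theta^*)$ therefore tends to one almost surely. ▮

For primitive $A$, the corollary accounts for the success with $\eta(t)=1/t$ and the failure with $\eta(t)=1/t^2$ in the simulations of [5]. It also reveals a threshold at the other end. Let $A$ be primitive with zero diagonal, and let $1-\eta(t)=(t+2)^{-a}$ with $a>0$. Give every agent an independent copy of the coin from the proof of Theorem 3.2. For $a\le1/2$, all agents learn. For $1/2<a\le1$, they agree and forecast correctly, yet both false states retain positive belief. In particular, the hypothesis of positive self-reliance in [5, Theorem 3.2] must be read as a condition on $A$. Positivity of the diagonal of each $A(t)$ is not sufficient.

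## 5 Conclusions

Under uniform mixing, the states that survive are determined by the signal structures and by the two series $\sum_ta_{ii}(t)$ and $\sum_ta_{ii}(t)^2$. Without uniform mixing, the weights can encode arbitrary systems of orthogonality and inclusion relations, and whether they guarantee learning is undecidable. An effective necessary and sufficient condition must therefore restrict the weights or the environments. The sequences in Theorem 3.3 are directed and often assign zero self-reliance. Whether undecidability persists for symmetric weights remains open.
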